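\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{cor}[df]{Corollary}
\newtheorem{remark}[df]{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Improved Analysis of SHEM]{Improved Analysis of the Spectral Harmonically Enriched Multiscale Coarse Space in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We improve the condition number estimate of Gander, Loneland and Rahman for additive Schwarz with the spectral harmonically enriched multiscale coarse space (SHEM), for scalar diffusion and linear elements on quasi-uniform planar meshes. Their bound is $1+\ell^2/h^2$, where $\ell$ is the length scale of the first discarded interface eigenfunction. We replace it by $\sigma(1+\ell/\min\{\delta,\eps\})(1+\ell/\eps)$, independently of the contrast. Here $\delta$ is the overlap, $\eps$ is the depth to which the coefficient on the interface persists into the subdomains, and $\sigma$ is at most logarithmic in $\eps/h$ and equals one for locally quasi-monotone coefficients. Every coefficient admits $\eps\simeq h$, which gives back the earlier bound. For $\ell\le\eps$ we obtain, up to $\sigma$, its square root with $\delta$ in place of $h$. The method is unchanged, except that for overlap larger than $2h$ a weight is increased where a good conductor touches an edge in a single point. On square subdomains we also prove lower bounds for all coarse spaces of no larger dimension. They show that the new estimate is attained when $\ell/\eps$ is large, and that SHEM with a common eigenvalue threshold and $\ell\le\eps$ is optimal up to a constant for every medium whose channels cross the edges at right angles, away from the vertices.
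\end{abstract}

\maketitle

\section{Introduction}

The coarse space of a two level Schwarz method has to carry the error components that the subdomain solves cannot remove. For the Laplacian a few functions per subdomain suffice to obtain a condition number of order $1+H/\delta$, where $H$ is the subdomain size and $\delta$ the overlap \cite{DW,TW}, and this order is attained \cite{Brenner}. Coefficient jumps that follow the subdomain boundaries can be treated with harmonic coarse functions, at the price of a logarithm when the coefficient is not quasi-monotone \cite{DSW}. For unresolved jumps, multiscale coarse spaces were analyzed in \cite{GLS}, see \cite{CHVH} for a recent algebraic version. For FETI methods, Pechstein and Scheichl \cite{PS08} obtained bounds in terms of the width of a boundary layer in which the coefficient varies mildly.

Robustness for arbitrary coefficients is obtained by adding eigenfunctions of local problems, posed in subdomains or overlaps \cite{GE,GenEO}, or on edges with the help of Schur complements or transfer operators \cite{ACMS,AGDSW,HS}. Among the cheapest of these constructions is the spectral harmonically enriched multiscale coarse space (SHEM) of Gander, Loneland and Rahman \cite{GLR}, see also the later version \cite{GLR2}. It needs only one tridiagonal eigenvalue problem per edge. The main theorem of \cite{GLR} states that for the overlap $2h$
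\begin{equation}\label{eq:old}
 \kappa\preceq 1+\frac1{\lambda_{m+1}},
\end{equation}
where $\lambda_{m+1}$ is the smallest discarded eigenvalue. Eikeland, Marcinkowski and Rahman \cite{EMR} proved a bound of the same form in three dimensions. For related enrichments in model geometries, see \cite{GS}.

The experiments in \cite{GLR} indicate that SHEM is better than (\ref{eq:old}) predicts. Table~\ref{tab} shows the condition numbers reported there for the Laplacian, together with the eigenvalues $\lambda_{m+1}=\frac23\sin^2((m+1)\pi/32)$ of that example.
\begin{table}[ht]
\centering\small
\begin{tabular}{cccccc}\hline
 $m$&0&1&2&3&4\\\hline
 $\kappa$&12.9&7.45&5.99&5.19&5.15\\
 $\lambda_{m+1}^{-1}$&156&39.4&17.8&10.2&6.75\\
 $\lambda_{m+1}^{-1/2}$&12.5&6.28&4.22&3.20&2.60\\\hline
\end{tabular}
\medskip
\caption{Condition numbers from \cite[Table~3]{GLR} for $\alpha=1$, $H=16h$ and $m$ eigenfunctions per edge. The full harmonic space gives $\kappa=5$.}
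\label{tab}
\end{table}
The gap widens under refinement. For the Laplacian, (\ref{eq:old}) is of order $H^2/((m+1)h)^2$. It therefore misses the classical estimate when $m=0$, does not improve with the overlap, and gives a bounded condition number only if a fixed fraction of all interface unknowns is placed in the coarse space.

The aim of this paper is to explain this gap, also at high contrast. Let $\ell=h/\sqrt{\lambda_{m+1}}$ be the length that the coarse space resolves, and let $\eps$ be the depth to which the coefficient seen on the interface continues into the subdomains (Definition~\ref{df:collar}). We prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:new}
 \kappa\preceq\sigma\Big(1+\frac{\ell}{\min\{\delta,\eps\}}\Big)\Big(1+\frac\ell\eps\Big),
 \qquad
 \sigma=\min\Big\{\sqrt\eta,\ 1+\log^+\frac{\min\{\ell,\eps\}}{h}\Big\},
\end{equation}
where $\eta\ge1$ measures the failure of quasi-monotonicity at points of the interface. For $\delta>2h$, one weight in the eigenvalue problem is increased wherever a good conductor touches an edge in a single point. In all other respects the method is that of \cite{GLR}.

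Every coefficient admits $\eps\simeq h$, and then (\ref{eq:new}) is (\ref{eq:old}). If $\ell\le\eps$, the bound becomes $\sigma(1+(h/\delta)\lambda_{m+1}^{-1/2})$. In particular, suppose that each edge is crossed at right angles by $n$ channels of any widths and contrasts, whose lengths and distances from the vertices are comparable to $H$. With $n+m$ eigenfunctions per edge we then get $\kappa\preceq1+H/((m+1)\delta)$.

For square subdomains we complement (\ref{eq:new}) by two lower bounds, which hold for every coarse space whose dimension does not exceed that of SHEM. Theorem~\ref{thm:channels} treats media with channels of this kind and $\ell\preceq\eps$. For each such medium no coarse space, however expensive to construct, beats SHEM with a common threshold by more than a constant factor. Theorem~\ref{thm:worst} shows that for large $\ell/\eps$ there are coefficients for which all three factors in (\ref{eq:new}) occur together. Its case $\eps=h$ shows that (\ref{eq:old}) cannot be improved without information on the coefficient away from the interface.

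\section{Preliminaries}

\subsection{The Model Problem}
Let $\Omega\subset\mathbb R^2$ be a convex polygon with a shape regular, quasi-uniform triangulation $\mathcal T_h$ of mesh size $h$. We denote by $V_h$ the continuous piecewise linear functions that vanish on $\partial\Omega$, and by $I_h$ nodal interpolation. We seek $u_h\in V_h$ with
\[
 a(u_h,v):=\int_\Omega\alpha\nabla u_h\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V_h,
\]
where $\alpha$ has a constant value $\alpha_K>0$ on each element $K$.

We write $x\preceq y$ for $x\le Cy$, and $x\simeq y$ if also $y\preceq x$. The constant $C$ may depend on the shape regularity and quasi-uniformity of the mesh, on the numbers $N_c$ and $\vartheta$ introduced below, and on the constants implicit in the hypotheses, but on nothing else.

\subsection{Subdomains}
Let $\Omega_1,\dots,\Omega_N$ be a partition of $\Omega$ into unions of elements, and let the interface $\Gamma$ be the closure of $\bigcup_i\partial\Omega_i\setminus\partial\Omega$. The set $\mathcal V$ of subdomain vertices is a set of nodes which contains $\Gamma\cap\partial\Omega$ and the branch points of $\Gamma$, and which cuts $\Gamma$ into open polygonal arcs, the edges $\Gamma_{ij}$.

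Each $\Omega_i$ is extended to a union of elements $\Omega_i'$, and $V_i$ consists of the functions in $V_h$ that vanish outside $\Omega_i'$. We assume that no element lies in more than $N_c$ of the $\Omega'_i$. By the overlap we mean a number $\delta\succeq h$ such that $V_i$ contains every nodal basis function of $V_h$ whose node has distance less than $\delta$ from $\Omega_i$.

Given a coarse space $V_0$, let $T_i$ be the $a$-orthogonal projection onto $V_i$. The additive Schwarz operator is $T=T_0+T_1+\dots+T_N$. We use the identity
\begin{equation}\label{eq:lions}
 a(T^{-1}u,u)=\min\Big\{\sum_i a(u_i,u_i):\ u=\sum_iu_i,\ u_i\in V_i\Big\},
\end{equation}
which holds for any family of subspaces whose sum is $V_h$, see \cite[Lemma~2.5]{TW}.

\subsection{The Coefficient near the Interface}
Fix $\vartheta\in(0,1]$. Let $P\supset\mathcal V$ be a set of nodes of $\Gamma$, called junctions, which cuts $\Gamma$ into open straight segments $S$. For each segment we use Cartesian coordinates $(s,t)$ in which $S=(0,|S|)\times\{0\}$. With $B(p,r)$ the open disc of radius $r$ about $p$, we set
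\[
 B_p:=B(p,\eps)\cap\Omega,\qquad L_S:=\big\{(s,t):|t|<\vartheta\min\{s,|S|-s,\eps\}\big\}.
\]

\begin{df}[Collar]\label{df:collar}
These sets form a collar of depth $\eps$ and variation $\chi\ge1$ if the following holds.
\begin{enumerate}
\item The discs $B(p,\eps)$, $p\in P$, are pairwise disjoint, and the lenses $L_S$ are pairwise disjoint subsets of $\Omega$. Each $B_p$ is divided into circular sectors $Q$ with vertex $p$ and openings in $[2\vartheta,\pi]$, and $(\Gamma\cup\partial\Omega)\cap B(p,\eps)$ consists of radii bounding these sectors.
\item On the union of the $B_p$ and $L_S$ there is a function $\alpha_*$ with $\alpha_*\le\alpha\le\chi\alpha_*$ which has a constant value $\alpha_Q$ on each sector, and which on each lens has the form
\[
 \alpha_*(s,t)=\alpha_S^\pm(s)\quad\text{for }\pm t>0,\qquad \alpha_S^-\le\alpha_S^+ .
\]
\end{enumerate}
\end{df}

Nothing is required of $\alpha$ outside the collar, and the ratios of the $\alpha_Q$ and the oscillations of $\alpha_S^\pm$ are not restricted. Here are three examples, all with $\chi=1$.
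\begin{itemize}
\item Every coefficient has a collar of depth $\eps\simeq h$, $\eps\le h$. We take all nodes of $\Gamma$ as junctions and the corners of the elements as sectors.
\item Suppose that $\alpha$ is constant, with arbitrary values, on the cells of a shape regular, quasi-uniform grid which is refined by $\mathcal T_h$ and which resolves the subdomains and their vertices. The same construction gives a depth comparable to the cell size, however small $h$ is.
\item Channels that cross a straight edge at right angles, outside the discs, and extend to the distance $\eps$ on both sides are absorbed in the profile $\alpha_S^+=\alpha_S^-$. Their number, widths and contrasts are arbitrary.
\end{itemize}

From now on we fix a collar. Let $\alpha^+$ be the function on $\Gamma$ that equals $\alpha_S^+$ on $S$, and let $\overline\alpha$ be, on each mesh edge in $\Gamma$, the larger of the two adjacent values of $\alpha$. Then
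\begin{equation}\label{eq:abar}
 \alpha^+\le\overline\alpha\le\chi\alpha^+\quad\text{a.e. on }\Gamma .
\end{equation}
If $S$ ends at $p$, then $\alpha_S^+$ is constant on $S\cap B_p$ and equals the larger of the two adjacent sector values. Let $\alpha_p$ be the largest $\alpha_Q$ at $p$. We call $p\in P\setminus\mathcal V$ a \emph{peak} if no sector that has a side on $\Gamma$ attains $\alpha_p$. Rectangular cells along a straight edge produce no peaks.

Finally, let $\eta\ge1$ be the smallest number with the following property. At each junction $p\in\Omega$ there is a sector $Q_p$ which can be reached from every sector $Q$ by turning around $p$ through sectors $Q'$, the last one included, with $\alpha_Q\le\eta\alpha_{Q'}$. At a junction on $\partial\Omega$, the boundary can be reached from every sector in this way. The case $\eta=1$ is a local form of the quasi-monotonicity of \cite{DSW}.

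\subsection{Eigenvalue Problems on Interfaces}
Let $V_h^0(\Gamma_{ij})$ be the space of finite element functions on $\Gamma_{ij}$ that vanish at its ends. A prime denotes the tangential derivative. We define
\[
 \bar a_{ij}(\psi,v):=\int_{\Gamma_{ij}}\overline\alpha\,\psi'v'\,ds,\qquad
 b_{ij}(\psi,v):=\sum_{k\in\Gamma_{ij}}h_k\beta_k\psi(k)v(k),\qquad
 \beta_k:=\sum_{K\ni k}\alpha_K ,
\]
where $k$ runs over the nodes. The weights are $h_k:=h$, except at peaks, where
\[
 h_k:=\max\big\{h,\tfrac12\min\{\delta,\eps\}\big\}.
\]
The sums of these forms over all edges are denoted by $\bar a$ and $b$.

\begin{df}[Interface Eigenvalue Problem]
On each edge, let $(\Lambda_{ij}^k,\psi_{ij}^k)$ be the eigenpairs in $V_h^0(\Gamma_{ij})$ of
\[
 \bar a_{ij}(\psi,v)=\Lambda\, b_{ij}(\psi,v)\qquad\forall v\in V_h^0(\Gamma_{ij}),
\]
in increasing order. Given integers $m_{ij}\ge0$, let $W_{ij}$ be the span of the first $m_{ij}$ eigenfunctions, and set
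\[
 \ell:=\max\Big\{h,\ \max_{\Gamma_{ij}}\big(\Lambda_{ij}^{m_{ij}+1}\big)^{-1/2}\Big\},
\]
with $\Lambda_{ij}^k=\infty$ for $k>\dim V_h^0(\Gamma_{ij})$.
\end{df}

If $\delta\le2h$, if $\eps\le2h$, or if there are no peaks, this is the eigenvalue problem of \cite{GLR} in the scaling $\lambda\simeq h^2\Lambda$. In that case $1+1/\lambda_{m+1}\simeq1+\ell^2/h^2$.

It was observed numerically in \cite{GLR} that one eigenfunction per channel is needed. The next lemma bounds the remaining eigenvalues, by the monotone path argument familiar from weighted Poincar\'e inequalities \cite{PS13}.

\begin{lem}\label{lem:apriori}
Suppose that $\Gamma_{ij}$ has length at most $H$, and that $n_{ij}$ nodes, among them all its peaks, cut it into arcs on each of which $\overline\alpha$ is first non-increasing and then non-decreasing. Then for $m\ge0$
\[
 \big(\Lambda_{ij}^{n_{ij}+m+1}\big)^{-1/2}\preceq\sqrt\chi\,\Big(h+\frac H{m+1}\Big).
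\]
\end{lem}

\begin{proof}
With at most $m$ further cuts, all arcs have length at most $r\simeq h+H/(m+1)$. Let $w\in V_h^0(\Gamma_{ij})$ vanish at all cuts, and let $k$ be a node inside an arc $J$. Denote by $\overline\alpha_k$ the larger value of $\overline\alpha$ on the two mesh edges at $k$. Since $k$ is not a peak, $\alpha\le\chi\alpha_*\le\chi\overline\alpha_k$ near $k$, so $\beta_k\preceq\chi\overline\alpha_k$. Between $k$ and one of the ends of $J$ we have $\overline\alpha\ge\overline\alpha_k$. Hence $\beta_kw(k)^2\preceq\chi r\int_J\overline\alpha|w'|^2$. Each arc has $O(r/h)$ nodes, so $b_{ij}(w,w)\preceq\chi r^2\bar a_{ij}(w,w)$. These functions $w$ form a subspace of codimension at most $n_{ij}+m$, and the min-max principle gives the result.
\end{proof}

\section{Construction of the Coarse Space}

\subsection{Discrete Harmonic Functions}
Let $V_h^0(\Omega_i)\subset V_i$ consist of the functions in $V_h$ that vanish outside $\Omega_i$. A function is discrete harmonic if it is $a$-orthogonal to all these spaces. Every $u\in V_h$ has an $a$-orthogonal decomposition
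\begin{equation}\label{eq:harm}
 u=\mathcal Hu+\sum_{i=1}^Nw_i,\qquad w_i\in V_h^0(\Omega_i),
\end{equation}
in which $\mathcal Hu$ is the unique discrete harmonic function with the trace $u|_\Gamma$.

\subsection{Multiscale and Spectral Basis Functions}
The multiscale function of an interior subdomain vertex is discrete harmonic, equals one at that vertex and zero at the others, and is $\bar a_{ij}$-orthogonal to $V_h^0(\Gamma_{ij})$ on every edge. The spectral functions of $\Gamma_{ij}$ are the discrete harmonic functions that equal $\psi_{ij}^k$, $k\le m_{ij}$, on this edge and vanish on the rest of $\Gamma$. Together they span the SHEM space $V_0$ of \cite{GLR}. We need one property of its traces, which is contained in the analysis given there.

\begin{lem}\label{lem:approx}
For every trace $v\in V_h|_\Gamma$ there is a $u_0\in V_0$ such that $g:=v-u_0|_\Gamma$ vanishes on $\mathcal V$ and
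\[
 \bar a(g,g)\le\bar a(v,v),\qquad b(g,g)\le\ell^2\,\bar a(v,v).
\]
\end{lem}

\begin{proof}
We subtract from $v$ the multiscale function with the same vertex values. On each edge the remainder is the $\bar a_{ij}$-orthogonal projection of $v$ onto $V_h^0(\Gamma_{ij})$. Removing its orthogonal projection onto $W_{ij}$ leaves a function $g$ with $\bar a_{ij}(g,g)\le\bar a_{ij}(v,v)$. It is a combination of eigenfunctions with $\Lambda\ge\ell^{-2}$, so $b_{ij}(g,g)\le\ell^2\bar a_{ij}(g,g)$.
\end{proof}

\section{Analysis of the Preconditioner}

The proof of (\ref{eq:old}) applies Lemma~\ref{lem:approx} to the trace of $u$, and cuts off the error within one layer of elements. Each step costs a factor $1/h$. We apply the lemma to a smoothed trace instead, as in the $K$-method of interpolation theory, and cut off the error across the overlap. To keep the contrast out of the constants, both operations must follow directions in which the coefficient is controlled.

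With $\sigma$ as in (\ref{eq:new}), we set
\[
 \rho:=\tfrac14\min\{\ell,\eps\},\qquad d:=\min\{\delta,\rho/2\},
\]
\begin{equation}\label{eq:C0}
 C_0^2:=\chi^2\sigma\Big(1+\frac{\ell}{\min\{\delta,\eps\}}\Big)\Big(1+\frac\ell\eps\Big)\simeq\chi^2\sigma\frac{\ell^2}{d\rho}.
\end{equation}
We fix $u\in V_h$, and denote by $e_p$ and $e_S$ the integrals of $\alpha|\nabla u|^2$ over $B_p$ and $L_S$. By Definition~\ref{df:collar}, $\sum_pe_p+\sum_Se_S\le2a(u,u)$, and at most $\pi/\vartheta$ sectors meet at a junction. In the first two lemmas we assume that
\begin{equation}\label{eq:fine}
 h\le\vartheta\rho/16 .
\end{equation}
The first one is a weighted form of the strip inequality of Dryja and Widlund \cite{DW}.

\begin{lem}[Junctions]\label{lem:junction}
For each junction $p$ there is a number $c_p$, with $c_p=0$ if $p\in\partial\Omega$, such that for every straight strip $Z$ of width $t_0$
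\[
 \int_{Z\cap B(p,3\rho)\cap\Omega}\alpha_*|u-c_p|^2\,dx\preceq\sigma\,t_0\,\rho\,e_p .
\]
\end{lem}

\begin{proof}
Let $\mu_Q(r)$ be the mean of $u$ over the arc of radius $r$ in the sector $Q$. Since $\mu'_Q$ is the mean of $\partial_ru$, we have $\alpha_Q\int_0^{3\rho}r|\mu_Q'|^2dr\preceq e_p$, and therefore
\begin{equation}\label{eq:radial}
 \alpha_Q|\mu_Q(3\rho)-\mu_Q(r)|^2\preceq\log(3\rho/r)\,e_p,\qquad0<r<3\rho .
\end{equation}
We claim that $c_p$ can be chosen such that
\begin{equation}\label{eq:cp}
 \alpha_Q|\mu_Q(3\rho)-c_p|^2\preceq\sigma e_p\quad\text{for all sectors $Q$ at }p .
\end{equation}

If $\sigma$ is the logarithmic term in (\ref{eq:new}), we take $c_p=u(p)$. An element that overlaps $Q\cap B(p,h)$ lies in $B(p,\eps)$ and has $\alpha_K\ge\alpha_Q$, so $\alpha_Qh^2|\nabla u|^2\preceq e_p$ on it. Thus $\alpha_Q|\mu_Q(h)-u(p)|^2\preceq e_p$, and (\ref{eq:radial}) with $r=h$ gives (\ref{eq:cp}).

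If $\sigma=\sqrt\eta$, let $E(r):=r\int_{\Omega\cap\partial B(p,r)}\alpha_*|\nabla u|^2$. Since $\int_0^{3\rho}E(r)\,dr/r\le e_p$, there is a radius $r\in(3\rho e^{-\sigma},3\rho)$ with $E(r)\le e_p/\sigma$. We take $c_p=\mu_{Q_p}(r)$ if $p\in\Omega$, and $c_p=0$ otherwise. On the circle of radius $r$, the arc in $Q$ is joined to the arc in $Q_p$, or to $\partial\Omega$, through arcs on which $\alpha_*\ge\alpha_Q/\eta$. The Cauchy--Schwarz inequality gives
\[
 \alpha_Q|\mu_Q(r)-c_p|^2\le2\pi\eta E(r)\le2\pi\sigma e_p .
\]
Since $\log(3\rho/r)\le\sigma$, (\ref{eq:cp}) follows from (\ref{eq:radial}).

Now let $D=Q\cap B(p,3\rho)$ and $w=u-\mu_Q(3\rho)$. The function $w$ has mean zero on the outer arc of $D$. The scaled trace and Poincar\'e inequalities give, for every line $\mathcal L$,
\[
 \|w\|^2_{L^2(\mathcal L\cap D)}\preceq\rho^{-1}\|w\|^2_{L^2(D)}+\rho|w|^2_{H^1(D)}\preceq\rho|u|^2_{H^1(D)} .
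\]
The constants are uniform, because the opening of $D$ lies in $[2\vartheta,\pi]$ and the trace can be taken after an $H^1$ extension to the plane. With (\ref{eq:cp}) we get $\alpha_Q\|u-c_p\|^2_{L^2(\mathcal L\cap D)}\preceq\sigma\rho e_p$. It remains to integrate over the parallel lines that fill $Z$ and to sum over the sectors.
\end{proof}

\begin{lem}[Smoothed Trace]\label{lem:smooth}
There is a Lipschitz function $\tilde v$ on $\Gamma$, equal to $c_p$ on $\Gamma\cap B(p,\rho)$ for each $p\in P$, such that for $0<t_0\le\vartheta\rho$
\begin{align}
 \int_\Gamma\alpha^+|\tilde v'|^2\,ds&\preceq\frac\sigma\rho\,a(u,u),\label{eq:s1}\\
 \sum_S\int_{L_S\cap\{|t|<t_0\}}\alpha_*|u(s,t)-\tilde v(s)|^2\,ds\,dt&\preceq\sigma\,t_0\,\rho\,a(u,u).\label{eq:s2}
\end{align}
\end{lem}

\begin{proof}
Let $S$ have the end $p$ at $s=0$ and the end $q$ at $s=|S|\ge8\rho$. The rectangle $R_S=(\rho,|S|-\rho)\times(-\vartheta\rho,\vartheta\rho)$ lies in $L_S$. We average on the side with the larger coefficient,
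\[
 \hat u(s):=\frac1{\vartheta\rho}\int_0^{\vartheta\rho}u(s,t)\,dt,\qquad\rho\le s\le|S|-\rho .
\]
Since $\alpha_*=\alpha_S^+(s)$ on that side,
\begin{equation}\label{eq:hat1}
 \int_\rho^{|S|-\rho}\alpha_S^+|\hat u'|^2\,ds\le\frac{e_S}{\vartheta\rho}.
\end{equation}
On the normal segment from $(s,t)\in R_S$ to a point $(s,t')\in R_S$ with $t'>0$, the weight $\alpha_*$ is at least $\alpha_*(s,t)$. Hence
\begin{equation}\label{eq:hat2}
 \alpha_*(s,t)|u(s,t)-\hat u(s)|^2\le2\vartheta\rho\int_{-\vartheta\rho}^{\vartheta\rho}\alpha_*(s,t')|\partial_tu(s,t')|^2\,dt' .
\end{equation}

On the half of $S$ next to $p$ we set $\tilde v=(1-\xi)c_p+\xi\hat u$, where $\xi=0$ for $s\le\rho$, $\xi=1$ for $s\ge2\rho$, and $\xi$ is linear in between. On the other half we do the same with $c_q$. The points with $0\le s\le2\rho$ and $|t|\le\vartheta\rho$ lie in $B(p,3\rho)$, so Lemma~\ref{lem:junction} gives
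\[
 \int_\rho^{2\rho}\alpha_S^+|\hat u-c_p|^2\,ds\le\frac1{\vartheta\rho}\int_\rho^{2\rho}\!\!\int_0^{\vartheta\rho}\alpha_*|u-c_p|^2\,dt\,ds\preceq\sigma\rho e_p .
\]
Together with (\ref{eq:hat1}) and $|\xi'|\le1/\rho$, this shows $\int_S\alpha_S^+|\tilde v'|^2\preceq\sigma\rho^{-1}(e_S+e_p+e_q)$. Summing over the segments proves (\ref{eq:s1}).

On $L_S\cap\{|t|<t_0\}$ we have
\[
 |u-\tilde v|\le|u-c_p|\,\mathbf 1_{B(p,3\rho)}+|u-c_q|\,\mathbf 1_{B(q,3\rho)}+|u-\hat u|\,\mathbf 1_{R_S}.
\]
Lemma~\ref{lem:junction} and (\ref{eq:hat2}) thus bound the contribution of $S$ to (\ref{eq:s2}) by a multiple of $\sigma t_0\rho(e_p+e_q+e_S)$, and we sum again.
\end{proof}

The next lemma does not require (\ref{eq:fine}).

\begin{lem}[Local Lifting]\label{lem:lift}
There are $u_0\in V_0$ and finitely many functions $z_j$, each belonging to one of the spaces $V_1,\dots,V_N$, such that only a bounded number of the $z_j$ are nonzero on any element, and
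\[
 \sum_jz_j=u-u_0\quad\text{on }\Gamma,\qquad\sum_ja(z_j,z_j)\preceq C_0^2\,a(u,u).
\]
\end{lem}

\begin{proof}
If (\ref{eq:fine}) fails, then $\ell\preceq h$ or $\eps\preceq h$, so that $\ell^2/h^2\preceq C_0^2$, and the argument of \cite{GLR} suffices. We apply Lemma~\ref{lem:approx} to $v=u|_\Gamma$ and take $z_k=g(k)\varphi_k$, where $\varphi_k$ is the basis function of the node $k\in\Gamma\setminus\mathcal V$. Then
\[
 \sum_ka(z_k,z_k)\preceq\sum_k\beta_kg(k)^2\le\frac{b(g,g)}h\le\frac{\ell^2}h\bar a(u,u)\preceq\frac{\ell^2}{h^2}a(u,u).
\]
From now on we assume (\ref{eq:fine}), so that $h\preceq d$.

\emph{Step 1: the coarse function.} We apply Lemma~\ref{lem:approx} to $v=I_h\tilde v$. Interpolation does not increase the Dirichlet integral on a mesh edge. Hence (\ref{eq:abar}) and (\ref{eq:s1}) give
\begin{equation}\label{eq:g}
 \bar a(g,g)+\ell^{-2}b(g,g)\preceq\frac{\chi\sigma}{\rho}\,a(u,u).
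\end{equation}

\emph{Step 2: the local functions.} The index $j$ runs over the junctions and the segments. The cut-off functions
\[
 \theta_p(x):=\Big(1-\frac{|x-p|}d\Big)_+,\qquad
 \theta_S(s,t):=\Big(\min\Big\{1,\frac sd,\frac{|S|-s}d\Big\}-\frac{2|t|}{\vartheta d}\Big)_+
\]
have Lipschitz constants $O(1/d)$, and their sum is one on $\Gamma$. Let $\pi_S$ be the nearest point projection onto $\overline S$. To define $\pi_p$ on $B(p,\eps)$, consider a segment $S$ that ends at $p$, with $s$ measured from $p$. In the cone $2|t|<\vartheta s$ we let $\pi_p(s,t)=(s-2|t|/\vartheta,0)$, and outside these disjoint cones we let $\pi_p=p$. Each $\pi_j$ has a bounded Lipschitz constant and fixes the points of $\Gamma$ at which $\theta_j>0$. We set
\[
 z_j:=I_h\big(\theta_j\,(u-\tilde v\circ\pi_j+g\circ\pi_j)\big).
\]
At the nodes of $\Gamma$ we have $\tilde v-g=u_0$, so $\sum_jz_j=u-u_0$ on $\Gamma$.

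The only cut-offs that do not vanish on $\partial\Omega$ are the $\theta_p$ with $p\in\partial\Omega$. For these, $\pi_p=p$ on $\partial\Omega\cap B(p,\eps)$ and $\tilde v(p)=g(p)=0$. Thus all $z_j$ lie in $V_h$. Moreover $\theta_j$ is positive only at distance less than $d\le\delta$ from $p$ or $S$, so $z_j\in V_i$ for any subdomain whose closure contains $p$ or $S$.

\emph{Step 3: geometric properties.} Let $\mathcal K_j$ be the set of elements that have a vertex at which $\theta_j>0$. By (\ref{eq:fine}), the elements of $\mathcal K_p$ lie in $B(p,d+h)\subset B(p,\rho)$. The elements of $\mathcal K_S$ lie in the strip
\[
 |t|<t_0:=\vartheta d/2+h\le5\vartheta\rho/16 .
\]
Each of them lies either in $B(p,\rho)$ for an end $p$ of $S$, or in $L_S$. Indeed, the first alternative holds if the vertex in question has $\min\{s,|S|-s\}\le\rho/2$, and otherwise $\min\{s,|S|-s\}\ge7\rho/16$ on the whole element. In particular, an element belongs to a bounded number of the $\mathcal K_j$.

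For $K\in\mathcal K_j$, the set $J_{j,K}:=\pi_j(K)\subset\Gamma$ is connected and has length $O(h)$. These sets have three further properties.
\begin{enumerate}
\item[(a)] We have $\alpha_K\le\chi\alpha^+$ a.e. on $J_{j,K}$. If $j=S$ and $K\subset L_S$, this follows directly from Definition~\ref{df:collar}. Otherwise $K\subset B(p,\rho)$, and $J_{j,K}$ can meet a segment $S$ only if $K$ overlaps one of the two sectors adjacent to $S$. Then $\alpha_K$ is at most $\chi$ times the constant value of $\alpha_S^+$ in $B_p$.
\item[(b)] A point of $\Gamma\setminus P$ lies in $J_{j,K}$ for $O(d/h)$ pairs $(j,K)$. At most three indices $j$ occur, and for each of them the elements concerned meet one of at most two line segments of length $O(d)$, which make up the relevant part of the preimage of the point.
\item[(c)] If $J_{j,K}$ contains no junction, its length is $\simeq h$, because $\pi_j$ then has unit speed in the $s$ direction on $K$. If it contains the junction $p$, then $K\subset B(p,\rho)$, the distance of $K$ from $p$ is $O(d)$, and $\alpha_K\le\chi\alpha_p$. For each $p$ there are $O(d^2/h^2)$ such pairs.
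\end{enumerate}

\emph{Step 4: the energy.} For a continuous function $w$ on $K$ we have $|I_hw|_{H^1(K)}\preceq\osc_Kw$ and $\sup_K|w|\preceq\osc_Kw+h^{-1}\|w\|_{L^2(K)}$. Since $\osc_K\theta_j\preceq h/d\preceq1$, it follows that
\begin{equation}\label{eq:elem}
 |I_h(\theta_jw)|^2_{H^1(K)}\preceq(\osc_Kw)^2+d^{-2}\|w\|^2_{L^2(K)} .
\end{equation}
We apply this to $w=u-\tilde v\circ\pi_j+g\circ\pi_j$, multiply by $\alpha_K$, and sum over $j$ and $K\in\mathcal K_j$.

The oscillations of $u$ contribute $O(a(u,u))$. For a Lipschitz function $\phi$ on $\Gamma$ we have $(\osc_K\phi\circ\pi_j)^2\preceq h\int_{J_{j,K}}|\phi'|^2$, so by (a) and (b)
\begin{equation}\label{eq:osc}
 \sum_{j,K}\alpha_K(\osc_K\phi\circ\pi_j)^2\preceq\chi d\int_\Gamma\alpha^+|\phi'|^2 .
\end{equation}
We use this for $\phi=\tilde v$ and for $\phi=g$.

On the elements in $B(p,\rho)$ we have $\tilde v\circ\pi_j=c_p$, and for each $j$ these elements lie in a strip of width $O(d)$. We apply Lemma~\ref{lem:junction} to them, and (\ref{eq:s2}) with $t_0\preceq d$ to the others. This gives
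\begin{equation}\label{eq:l2u}
 d^{-2}\sum_{j,K}\alpha_K\|u-\tilde v\circ\pi_j\|^2_{L^2(K)}\preceq\chi\sigma\frac\rho d\,a(u,u).
\end{equation}

By (c), $\|g\circ\pi_j\|^2_{L^2(K)}$ is bounded by a multiple of $h^2(\osc_Kg\circ\pi_j)^2$ plus either $h\int_{J_{j,K}}g^2$ or $h^2g(p)^2$. Using (a)--(c), (\ref{eq:osc}) and (\ref{eq:abar}), we obtain
\begin{equation}\label{eq:l2g}
 d^{-2}\sum_{j,K}\alpha_K\|g\circ\pi_j\|^2_{L^2(K)}\preceq\chi\Big(d\,\bar a(g,g)+\frac1d\int_\Gamma\overline\alpha g^2+\sum_{p\in P}\alpha_pg(p)^2\Big).
\end{equation}
Here $\int_\Gamma\overline\alpha g^2\preceq b(g,g)$. In the last sum, $g(p)=0$ for $p\in\mathcal V$. At a peak we have $\beta_p\ge\alpha_p$ and $h_p\ge d/2$, so the peaks contribute at most $2b(g,g)/d$. At any other junction there is an interval $J\subset\Gamma\cap B_p$ of length $d$ which ends at $p$ and on which $\overline\alpha\ge\alpha_p$. The one-dimensional Sobolev inequality gives
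\[
 \alpha_pg(p)^2\preceq d\int_J\overline\alpha|g'|^2+\frac1d\int_J\overline\alpha g^2,
\]
and these intervals are disjoint. Hence the right hand side of (\ref{eq:l2g}) is bounded by a multiple of $\chi(d\,\bar a(g,g)+b(g,g)/d)$.

Collecting these estimates and inserting (\ref{eq:s1}) and (\ref{eq:g}), we arrive at
\[
 \sum_ja(z_j,z_j)\preceq\Big(1+\chi\sigma\frac\rho d+\chi^2\sigma\frac d\rho+\chi^2\sigma\frac{\ell^2}{d\rho}\Big)a(u,u).
\]
Since $d\le\rho\le\ell$, the last term dominates.
\end{proof}

\begin{lem}[Stable Decomposition]\label{lem:stable}
Every $u\in V_h$ can be written as $u=\sum_{i=0}^Nu_i$ with $u_i\in V_i$ and
\[
 \sum_{i=0}^Na(u_i,u_i)\preceq C_0^2\,a(u,u).
\]
\end{lem}

\begin{proof}
We take $u_0$ and $z_j$ from Lemma~\ref{lem:lift} and assign each $z_j$ to one local space that contains it. Let $z^{(i)}$ be the sum of the functions assigned to $V_i$, and let $z=\sum_iz^{(i)}$. By the bounded overlap of the $z_j$,
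\[
 a(z,z)+\sum_ia(z^{(i)},z^{(i)})\preceq\sum_ja(z_j,z_j)\preceq C_0^2a(u,u).
\]
Since $u-z=u_0$ on $\Gamma$, the orthogonal decomposition (\ref{eq:harm}) of $u-z$ reads $u-z=u_0+\sum_iw_i$. With $u_i=w_i+z^{(i)}$ we obtain
\[
 \sum_{i=0}^Na(u_i,u_i)\le2a(u-z,u-z)+2\sum_ia(z^{(i)},z^{(i)})\preceq C_0^2a(u,u).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Let $\alpha$ have a collar of depth $\eps$ and variation $\chi$. Then the additive Schwarz operator with overlap $\delta\succeq h$ and the SHEM coarse space of Section~3 satisfies
\[
 \kappa(T)\preceq\chi^2\min\Big\{\sqrt\eta,\ 1+\log^+\frac{\min\{\ell,\eps\}}h\Big\}\Big(1+\frac{\ell}{\min\{\delta,\eps\}}\Big)\Big(1+\frac\ell\eps\Big).
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:stable} and (\ref{eq:lions}) give $\lambda_{\min}(T)\succeq C_0^{-2}$. For $i\ge1$ we have $a(T_iu,u)\le\int_{\Omega_i'}\alpha|\nabla u|^2$, so $\lambda_{\max}(T)\le N_c+1$.
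\end{proof}

\begin{remark}
With the collar of depth $\eps\simeq h$, which always exists, Theorem~\ref{thm:main} is (\ref{eq:old}). For any collar with $\chi\preceq1$ and $\eps\succeq h$, we see from (\ref{eq:C0}) that $C_0^2\simeq(h/d)(\sigma h/\rho)\,\ell^2/h^2$. Both factors in front of $\ell^2/h^2$ are bounded, and the second tends to zero as $\rho/h\to\infty$. There is thus a gain already for the overlap $2h$, where the method is exactly that of \cite{GLR}.
\end{remark}

\begin{remark}
The eigenfunctions entered only through Lemma~\ref{lem:approx}. The theorem therefore holds for arbitrary spaces $W_{ij}\subset V_h^0(\Gamma_{ij})$, with any $\ell\ge h$ such that $b_{ij}\le\ell^2\bar a_{ij}$ on the $\bar a_{ij}$-orthogonal complement of $W_{ij}$. This includes the non-spectral spaces NSHEM of \cite{GLR}, for which we make no claim about the size of $\ell$.
\end{remark}

\begin{cor}\label{cor}
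Let $\chi\preceq1$ and $\eps\succeq h$. Suppose that every edge satisfies the assumptions of Lemma~\ref{lem:apriori}, and let $m_{ij}=n_{ij}+m$.
\begin{enumerate}
\item If $\eps\succeq H$, then $\kappa(T)\preceq\sigma\big(1+\frac H{(m+1)\delta}\big)$.
\item If $m\ge H/\min\{\delta,\eps\}$, then $\kappa(T)\preceq\sigma$.
\end{enumerate}
\end{cor}

\begin{proof}
Insert $\ell\preceq h+H/(m+1)$ from Lemma~\ref{lem:apriori} into Theorem~\ref{thm:main}.
\end{proof}

\section{Examples and Lower Bounds}

In this section $\Omega$ is the unit square, divided into $N=H^{-2}\ge4$ square subdomains. The mesh consists of squares cut by a diagonal, and $h$ denotes their side, which affects only constants. The overlap $\delta\le H/4$ is a multiple of $h$, and $\Omega_i'$ is obtained by moving each interior side of $\Omega_i$ outwards by $\delta$. We write $\kappa(V_0')$ for the condition number of the additive Schwarz operator with an arbitrary coarse space $V_0'\subset V_h$.

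We combine the dimension count behind the theory of optimal coarse spaces, see for example \cite{XZ}, with a lower bound for the cost of cutting a function off across the overlap, in the spirit of \cite{Brenner}. On each edge we use coordinates $(s,t)$ with $0<s<H$, and we set
\[
 F(u):=\sum_{\Gamma_{ij}}\int_\delta^{H-\delta}u(s,-\delta)^2\Big(\int_{-\delta}^\delta\frac{dt}{\alpha(s,t)}\Big)^{-1}ds .
\]

\begin{lem}\label{lem:count}
If $F(u)\ge R\,a(u,u)$ on a subspace $X\subset V_h$, then $\kappa(V_0')\ge R$ for every coarse space with $\dim V_0'<\dim X$.
\end{lem}

\begin{proof}
Let $u=\sum_{i\ge1}u_i$ with $u_i\in V_i$. Consider an edge, and let $\Omega_i$ be the subdomain on its side $t<0$. For $\delta<s<H-\delta$ we have $u_i(s,-\delta)=u(s,-\delta)$ and $u_i(s,\delta)=0$. The rectangles $(\delta,H-\delta)\times(-\delta,\delta)$ of different edges are disjoint, so the Cauchy--Schwarz inequality in $t$ gives $\sum_ia(u_i,u_i)\ge F(u)$.

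By (\ref{eq:lions}) and the min-max principle, the operator $T_1+\dots+T_N$ has at least $\dim X$ eigenvalues that do not exceed $1/R$. The span of the corresponding eigenvectors contains some $u\ne0$ that is $a$-orthogonal to $V_0'$. For this $u$ we have $a(Tu,u)\le a(u,u)/R$, while $\lambda_{\max}(T)\ge1$.
\end{proof}

\subsection{Channels Crossing the Edges}
Let $h\le\eps\le H/2$. We call $\alpha$ a \emph{channel medium} of depth $\eps$ if it is constant in the square of side $2\eps$ centered at each subdomain vertex, and independent of $t$ for $|t|<\eps$ along each edge. Such a coefficient has a collar of depth $\eps$ with $P=\mathcal V$, $\vartheta=1/2$ and $\chi=\eta=1$, and there are no peaks. The constant coefficient is an example with $\eps=H/2$.

\begin{thm}\label{thm:channels}
Let $\alpha$ be a channel medium of depth $\eps$, and let the SHEM space $V_0$ contain exactly the eigenfunctions with eigenvalues below a threshold common to all edges. Then every coarse space with $\dim V_0'\le\dim V_0$ has $\kappa(V_0')\succeq1+\min\{\ell,\eps\}/\delta$. In particular, if $\ell\preceq\eps$, then
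\[
 \kappa(V_0)\simeq1+\frac\ell\delta\simeq\inf_{\dim V_0'\le\dim V_0}\kappa(V_0').
\]
\end{thm}

\begin{proof}
Let $c\le1/4$ be a small constant, fixed below. If $c\min\{\ell,\eps\}<4\delta$, the lower bound follows from $\kappa\ge1$. Otherwise, let $r$ be the largest multiple of $h$ not exceeding $c\min\{\ell,\eps\}$. Then $r\ge2\delta$, $r\simeq\min\{\ell,\eps\}$ and $\ell>h$, and all retained eigenvalues are at most $\ell^{-2}$.

Fix an edge and write $\|\phi\|^2=\int_0^H\overline\alpha\phi^2ds$. In a channel medium $b_{ij}(\psi,\psi)\preceq\|\psi\|^2$, so $\|\psi'\|\preceq\|\psi\|/\ell$ for $\psi\in W_{ij}$. Within the distance $4r$ of the ends, $\overline\alpha$ is constant. Since $\psi$ vanishes at the ends, these parts contribute at most $16r^2\|\psi'\|^2$ to $\|\psi\|^2$. We choose $c$ so small that this is at most $\|\psi\|^2/2$.

Let $\xi$ vanish within the distance $3r$ of the ends, equal one beyond the distance $4r$, and be linear in between. Then $\phi=I_h(\xi\psi)$ satisfies $\|\phi\|^2\ge\|\psi\|^2/2$ and $\|\phi'\|\le\|(\xi\psi)'\|\preceq\|\psi\|/r$. These functions, together with the hat function supported on $[r,3r]$, span a space of dimension $m_{ij}+1$ on which $\|\phi'\|\preceq\|\phi\|/r$.

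For $\phi$ in this space let $u=I_h\big(\phi(s)(1-|t|/r)_+\big)$, which is supported in $[r,H-r]\times[-r,r]$. Then
\[
 a(u,u)\preceq r\|\phi'\|^2+\frac{\|\phi\|^2}r\preceq\frac{\|\phi\|^2}r,
\]
and the term of this edge in $F(u)$ is $(1-\delta/r)^2\|\phi\|^2/(2\delta)\ge\|\phi\|^2/(8\delta)$. The supports belonging to different edges have disjoint interiors. Hence $F(u)\succeq(r/\delta)a(u,u)$ on the span $X$ of all these functions. There are more edges than interior vertices, so $\dim X>\dim V_0$, and Lemma~\ref{lem:count} gives the lower bound. The upper bound for $\kappa(V_0)$ is Theorem~\ref{thm:main}.
\end{proof}

\subsection{Conductors along the Edges}
We now show that the remaining factors in Theorem~\ref{thm:main} are needed when $\ell/\eps$ is large. The example is a chain of conductors along the interface which touch at corners. The eigenvalue problem sees it as one uniform conductor.

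\begin{thm}\label{thm:worst}
Let $\eps$ be a multiple of $h$ that divides $H$, let $\eta\ge1$, and let $m_{ij}=m$ with $100(m+1)\eps\le H$. There is a coefficient with a collar of depth $\eps/2$, with $\chi=1$, no peaks and the given $\eta$, for which $\ell\simeq H/(m+1)$ and
\[
 \kappa(V_0')\succeq\min\Big\{\sqrt\eta,\ 1+\log\frac\eps h\Big\}\frac{\ell^2}{\min\{\delta,\eps\}\,\eps}
\]
for every coarse space whose dimension is at most that of the SHEM space $V_0$.
\end{thm}

\begin{proof}
\emph{The coefficient.} We divide $\Omega$ into square cells of side $\eps$. We set $\alpha=1$ on the cells that have a side on $\Gamma$, and $\alpha=\omega$ on the others, where $\omega>0$ is small. Along each vertical edge we then make two changes.

Among the rows of cells contained in $H/4\le s\le3H/4$ we select every third one, and number the selected rows upwards by $k=0,\dots,k_*$. Then $k_*\ge H/(6\eps)-2$. The cells of the $k$-th selected row that meet the strip $|t|<\delta$ form the $k$-th \emph{bar}. On the cells of a bar that do not touch $\Gamma$ we set $\alpha=1/\omega$. Between two consecutive bars there is a \emph{block} of $2\times2$ cells centered on the edge. On its lower right and upper left cells we set $\alpha=1/\eta$.

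The cell vertices on $\Gamma$ are the junctions of a collar with the stated properties, and the value $\eta$ is attained at the centers of the blocks. We have $\overline\alpha=1$ and $1\le\beta_k\le6$ on all edges. Comparison with the one-dimensional discrete Laplacian gives $\ell\simeq H/(m+1)$.

\emph{The test functions.} Let $\tau:=\min\{\sqrt\eta,\log(1+\eps/h)\}\ge\log2$. Given numbers $U_k$ with $U_0=U_{k_*}=0$, we set $u=U_k$ on the $k$-th bar. On the block above it we use polar coordinates $(r,\gamma)$ about the center, and imitate the singular solution for a checkerboard coefficient \cite{Kellogg} by
\[
 u=\frac{U_k+U_{k+1}}2+\frac{U_k-U_{k+1}}2\,I_h\big(\Psi(r)\Theta(\gamma)\big),\qquad
 \Psi(r)=\min\Big\{1,\Big(1+\frac1\tau\log\frac{h+r}{h+\eps}\Big)_+\Big\}.
\]
Here $\Theta$ is $2\pi$-periodic, equals $-1$ on $[0,3\pi/4]$ and $1$ on $[\pi,7\pi/4]$, and is linear in between. Since $\Psi(0)=0$ and $\Psi=1$ for $r\ge\eps$, this function is well defined and matches both bars. At all remaining nodes we set $u=0$.

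Let $K$ be an element of the block at distance $r_K$ from its center. If $K$ lies in the lower left or upper right cell, then $\Theta$ is constant on it, and $\osc_K(\Psi\Theta)\preceq\tau^{-1}h/(h+r_K)$. In the two other cells $\osc_K(\Psi\Theta)\preceq h/(h+r_K)$. The function $\Psi$ vanishes for $h+r\le(h+\eps)e^{-\tau}$, so the sum of $h^2/(h+r_K)^2$ over the elements on which it does not vanish is $O(\tau)$. The energy of $u$ in the block is therefore at most a multiple of
\[
 \Big(\frac1\tau+\frac\tau\eta\Big)(U_k-U_{k+1})^2\le\frac2\tau(U_k-U_{k+1})^2 .
\]
Outside the blocks, $\nabla u\ne0$ only where $\alpha=\omega$. Summing over all vertical edges, we get
\begin{equation}\label{eq:energy}
 a(u,u)\preceq\frac1\tau\sum(U_k-U_{k+1})^2+C_h\,\omega\sum U_k^2,
\end{equation}
where $C_h$ depends on the mesh but not on $\omega$. On a bar we have $u(s,-\delta)=U_k$, and $\int_{-\delta}^\delta dt/\alpha\le4\min\{\delta,\eps\}$ if $\omega\le\eps/\delta$. Hence
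\begin{equation}\label{eq:cut}
 F(u)\ge\frac{\eps}{4\min\{\delta,\eps\}}\sum U_k^2 .
\end{equation}

\emph{The subspace.} Let $q=4m+5$ and $\nu=\lfloor k_*/(2q)\rfloor$. Our assumption on $m$ gives $\nu\ge1$ and $\nu\simeq\ell/\eps$. On each vertical edge we let $(U_k)$ range over the span of the $q$ tent sequences
\[
 \big(1-|k-(2l-1)\nu|/\nu\big)_+,\qquad l=1,\dots,q .
\]
Their supports do not overlap, so $\sum(U_k-U_{k+1})^2\preceq\nu^{-2}\sum U_k^2$. For sufficiently small $\omega$, (\ref{eq:energy}) and (\ref{eq:cut}) give
\[
 F(u)\succeq\frac{\tau\nu^2\eps}{\min\{\delta,\eps\}}\,a(u,u)\simeq\frac{\tau\ell^2}{\min\{\delta,\eps\}\,\eps}\,a(u,u)
\]
on the resulting space $X$. There are at least $N/2$ vertical edges, so $\dim X>2N(m+1)\ge\dim V_0$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Conclusion}

We have bounded the condition number of additive Schwarz with SHEM in terms of the length resolved by the eigenfunctions, the overlap, and the depth to which the coefficient on the interface persists. The estimate of \cite{GLR} is the case in which this depth is one element, and in that case it cannot be improved in general, even with generous overlap. Once the depth exceeds the resolved length, the estimate drops, up to the factor $\sigma$, to its square root, and the overlap takes the place of the mesh size. For channel media on square subdomains, tridiagonal eigenvalue problems then already produce a coarse space that is optimal for its dimension up to a constant factor.

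Our lower bounds leave open how much of the factor $\sigma$ is needed when $\ell$ is much smaller than $\eps$ and the coefficient is not quasi-monotone. We have also not treated the three-dimensional coarse spaces of \cite{EMR}.

\end{document}
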